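# The Price of Layer-wise Decoupling: Tight Bounds for Surrogate Minimization on Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate Minimization (`SM`) trains an $m$-layer network by minimizing one local loss per layer. If the local losses are uniformly smooth, it reaches $\|\nabla h\|^2\le\epsilon$ in $O(1/\epsilon)$ iterations. We determine what is possible without this assumption, for fixed depth and linear networks whose weights may be tied or frozen. Every layer-wise method satisfying a sufficient-decrease condition needs $\Omega(\epsilon^{-m})$ iterations in the worst case, even if its local losses are designed with full knowledge of the objective. This bound is attained. A Gauss–Newton method that keeps the layers coupled needs only $O(\epsilon^{-m/2})$ iterations and $\tilde O(\epsilon^{-3m/4})$ forward and backward passes. Without sufficient decrease, descent on any separable global upper bound still needs $\Omega(\epsilon^{-m/2})$ iterations. Both lower bounds hold on a single fixed network, up to an arbitrarily small loss in the exponent. Finally, on a four-parameter example, exact minimization of valid local losses drives the loss to zero while the gradient grows exponentially.

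## 1. Introduction

When a network is split across devices, computation within a layer is cheap compared with a pass through the whole pipeline. Local-loss methods such as LocoProp [1] and `SM` [2] exploit this by letting each layer take many steps between passes. `SM` bounds the training loss $h$ by a sum of layer-wise surrogates that contain second-order information. Asad et al. [2] prove that $\min_t\|\nabla h(\theta_t)\|^2=O(\beta/T)$ when all surrogates are $\beta$-smooth. However, curvature grows with the weights, so a uniform $\beta$ need not exist. It is natural to hope that layer-wise curvature and extra local work compensate for this growth.

Several works remove uniform smoothness. Mukkamala et al. [7] construct polynomial upper bounds for deep linear networks. Zhang and Hong [11] bound the distance traveled by first-order methods and derive complexities that depend on the growth of the curvature. Mu and Klabjan [6] prove the rate $O(T^{-1/m})$ for gradient descent on depth-$m$ networks without assuming bounded weights.

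The closest lower bound we know is due to Zhang [10]. It concerns Bregman gradient steps with a prescribed polynomial kernel. The valley in that example is a coordinate axis, so it does not constrain methods that adapt to each block's curvature. Oracle lower bounds such as [3] hide the objective from the algorithm, and do not apply to a known polynomial. Valleys that lead to infinity are familiar from deep matrix completion [9] and from the "swamps" of alternating least squares [5], and our fixed instance builds on that idea.

In this paper, we show that layer-wise curvature and local work cannot improve the exponent $1/m$. To our knowledge, this is the first lower bound with this exponent that holds regardless of the choice of layer-wise surrogates. It holds on linear networks, where coupled methods are provably faster, so it measures the cost of decoupling itself. We also show that layer-wise curvature can destroy convergence of the gradient altogether. The lower bounds and this example are our main contributions. The accompanying upper bounds adapt ideas from [4, 6, 7, 11].

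Section 2 defines the networks and methods. Section 3 states the lower and upper bounds, and Section 4 gives the divergent example. All proofs are in the appendix.

## 2. Problem Formulation

Fix $m\ge2$ and let $\theta=(\theta^{(1)},\dots,\theta^{(m)})$. The vector $z^{(0)}=X$ stacks the inputs, and

$$z^{(i)}=\sigma_i\big(A_i(\theta^{(i)})[z^{(i-1)};1]\big),\qquad F(\theta)=z^{(m)},\qquad h(\theta)=\ell(F(\theta)).$$

Each matrix $A_i$ is an affine function of $\theta^{(i)}$. This covers dense and convolutional layers, as well as tied or frozen weights. Norms are Euclidean norms or the induced operator norms. An instance, including its initialization $\theta_0$, is **$B$-bounded** for $B\ge1$ if:

- $\|X\|$, $\|\theta_0\|$, $h(\theta_0)$, $\|A_i(0)\|$ and $\|\sigma_i(0)\|$ are at most $B$, and each $A_i$ is $B$-Lipschitz;
- each $\sigma_i$ is $C^2$, with first and second derivatives bounded by $B$;
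- $\ell$ is nonnegative, convex, $C^2$ and $B$-smooth.

The network is **linear** if every $\sigma_i$ is the identity. A **least-squares** loss is $\ell(z)=\frac12\|Pz-b\|^2$. When $P=I$ we call it the squared loss.

For a sequence $(\theta_t)$, write $d_t=\theta_{t+1}-\theta_t$. Let $g_t^{(i)}$ and $H_t^{(i)}$ be the gradient and Hessian of $h$ with respect to layer $i$ at $\theta_t$. On a linear network $H_t^{(i)}\succeq0$, and we set

$$s_t^{(i)}=\|d_t^{(i)}\|_{H_t^{(i)}}.$$

For a least-squares loss, $s_t^{(i)}$ is exactly the distance the residual vector would move if only layer $i$ were updated. We consider two conditions, with constants $\gamma,M>0$, required for all $t$ and $i$:

$$h(\theta_t)-h(\theta_{t+1})\ge\gamma\sum_{i}\big(s_t^{(i)}\big)^2,\tag{D}$$

$$h(\theta_t)\le h(\theta_0)\quad\text{and}\quad s_t^{(i)}\le M.\tag{M}$$

Condition (D) is a layer-wise sufficient-decrease condition. It charges for each layer's move separately, even if the moves cancel in the output. It implies (M) with $M=\sqrt{h(\theta_0)/\gamma}$.

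The local losses of `SM` have the form

$$\mathcal L_t^{(i)}(d)=\langle g_t^{(i)},d\rangle+\tfrac12\|d\|^2_{\mathbb H_t^{(i)}}+\rho_t^{(i)}\|d\|^3,\qquad \mathbb H_t^{(i)}\succeq H_t^{(i)},\quad\rho_t^{(i)}\ge0.\tag{1}$$

Such functions cannot always give the global bound asserted in [2, Proposition 1]. For example, the two-layer loss $\frac12(ab-1)^2$ grows quartically along $a=b$. For (1), we therefore require only that

$$h(\theta_t+d)\le h(\theta_t)+\sum_i\mathcal L_t^{(i)}(d^{(i)})\tag{2}$$

holds at the accepted step $d=d_t$. This is also the only instance of (2) used in the convergence proof of [2].

**Proposition 1.** *Consider a linear network with a least-squares loss, and let $0<c<1$.*

*(a) Suppose the local losses have the form (1), and (2) holds at the accepted steps. Exact minimization gives (D) with $\gamma=1/2$. When $\rho_t^{(i)}=0$, so does any number of conjugate gradient steps, or of gradient steps with a constant step-size at most $1/\|\mathbb H_t^{(i)}\|$. For any $\rho_t^{(i)}\ge0$, taking $N$ gradient steps with Armijo parameter $c$ gives $\gamma=c/(2N)$. All inner loops start at zero.*

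*(b) Suppose the local losses are arbitrary functions vanishing at zero, and (2) holds for all $d$. If $\mathcal L_t^{(i)}(d_t^{(i)})\le c\langle g_t^{(i)},d_t^{(i)}\rangle$, then (D) holds with $\gamma=c/2$. If only $\mathcal L_t^{(i)}(d_t^{(i)})\le0$, then (M) holds with $M=2\sqrt{2h(\theta_0)}$.*

*(c) Exactly minimizing $h$ over one layer per iteration gives (D) with $\gamma=1/2$.*

## 3. The Price of Decoupling

We first state the lower bounds, and then show that their exponents are attained. The lower bounds apply to every sequence satisfying (D) or (M), with no restriction on how it is computed.

**Theorem 1.** *For each $m\ge2$ there are $B,c>0$ with the following property. Given $\gamma,M>0$ and sufficiently small $\epsilon$, there is a $B$-bounded linear network with the squared loss, $m+2$ parameters and minimum loss zero, on which $\|\nabla h(\theta_T)\|^2\le\epsilon$ requires*

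$$T\ge c\,\gamma\,\epsilon^{-m}\ \text{ under (D)},\qquad T\ge c\,M^{-1}\epsilon^{-m/2}\ \text{ under (M)}.$$

In the construction, approaching a stationary point forces every layer to grow to size $R\asymp\epsilon^{-1/2}$. One output then compares a ratio of two first-layer weights with a ratio of two second-layer weights, and amplifies their difference by $R^m$. Both ratios must change by a constant. The changes can cancel when the layers move together, but (D) and (M) count them separately.

The network in Theorem 1 depends on $\epsilon$. The next result rules out a better exponent even when the constant in the rate may depend on the network. For a dense linear network, let $\bar\theta$ denote $\theta$ with its layers rescaled to equal norms, by positive factors whose product is one. This leaves the network function unchanged.

**Theorem 2.** *Fix $m\ge2$ and $\eta>0$.*

*(a) There is a linear network with the squared loss and $\inf h=0$ such that, whenever $h(\theta_0)\le1/200$,*

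$$\|\nabla h(\theta_t)\|^2\ge c\,(t+1)^{-1/m-\eta}\qquad\text{for all }t$$

*under (D). Under (M), the same holds with the exponent doubled. The constant $c>0$ depends on the network, on $\theta_0$, and on $\gamma$ or $M$.*

*(b) The same bounds hold for $\nabla h(\bar\theta_t)$ on a dense linear network without biases, with hidden width one and all weights trainable. Its loss is a least-squares loss that couples different samples.*

By Lemma 1, Theorems 1 and 2(a) also hold with softplus, GELU or SiLU hidden units.

For the upper bounds, let $R_t=1+\|\theta_t\|$. We first use the local losses

$$\mathcal L_t^{(i)}(d)=\langle g_t^{(i)},d\rangle+\Lambda\big(R_t^{2m-2}\|d\|^2+\|d\|^{2m}\big).\tag{3}$$

For comparison, Algorithm 1 keeps the layers coupled. It is a prox-linear method with an accelerated inner loop, as in [4].

```
Algorithm 1  Coupled surrogate minimization
Input: θ_0, constants Λ and K
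for t = 0, 1, ... do
    Q_t(d) = ℓ(F(θ_t) + DF(θ_t) d) + Λ R_t^(m-2) ‖d‖²
    Run accelerated gradient descent on Q_t from 0
        until ‖∇Q_t(d)‖ ≤ Λ R_t^(m-2) ‖d‖
    Shorten d, if necessary, to length K R_t^(1-m)
    θ_{t+1} = θ_t + d
end
```

**Theorem 3.** *For suitable constants $\Lambda,K,C,M$ depending only on $m$ and $B$, the following hold on $B$-bounded instances.*

*(a) The local losses (3) satisfy (2) for all $d$. Suppose each inner loop decreases its local loss at least as much as one gradient step with step-size $1/(4\Lambda R_t^{2m-2})$. Then*

$$\min_{t\le T}\|\nabla h(\theta_t)\|^2\le C\,T^{-1/m}.$$

*On linear networks, this method satisfies (D) with $\gamma=1/16$.*

*(b) On linear networks, Algorithm 1 satisfies (M) and*

$$\min_{t\le T}\|\nabla h(\theta_t)\|^2\le C\,T^{-2/m}.$$

*Including its inner loops, it reaches $\|\nabla h\|^2\le\epsilon$ in $O(\epsilon^{-3m/4}\log(1/\epsilon))$ forward and backward passes.*

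Part (a) carries the exponent of [6] over to separable global upper bounds with arbitrary further inner steps.

For large enough $B$ and these values of $\gamma$ and $M$, the worst-case iteration complexity on linear networks is therefore $\Theta(\epsilon^{-m})$ under (D) and $\Theta(\epsilon^{-m/2})$ under (M). The coupled method remains polynomially faster when all of its inner passes are counted and the layer-wise method's local work is free.

## 4. A Divergent Example

The local losses (3) ignore the shape of the layer Hessians. Using that shape can remove the stationarity guarantee completely. Consider the two-layer linear network with layers $(u,x)$ and $(v,y)$ and squared loss

$$h=\tfrac12\big[(uv-x+y)^2+(x-y)^2+y^2\big].\tag{4}$$

Take $\rho_t^{(i)}=0$ and $\mathbb H_t^{(i)}=H_t^{(i)}/\alpha$ in (1). Two conjugate gradient steps minimize each local loss exactly, giving

$$d_t^{(i)}=-\alpha\,[H_t^{(i)}]^{-1}g_t^{(i)}.\tag{5}$$

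**Theorem 4.** *For every $\alpha\in(0,1)$ and almost every initialization, iteration (5) on (4) has $h(\theta_t)\to0$ geometrically and $\|\nabla h(\theta_t)\|\to\infty$ exponentially.*

*For $\alpha\le1/17$, there is a nonempty open set of such initializations on which two further properties hold. First, $\inf_t\|\nabla h(\theta_t)\|>0$. Second, every step exactly minimizes convex $C^2$ local losses that satisfy (2) for all $d$ and have Hessian $H_t^{(i)}/\alpha$ at zero.*

Thus valid upper bounds, with curvature within a constant factor of the true layer Hessians, do not suffice for the conclusion of [2, Theorem 1]. Its uniform smoothness assumption cannot simply be dropped. The example uses our choice of $\mathbb H_t^{(i)}$, rather than the particular one in Appendix A of [2].

## 5. Discussion

Without uniform smoothness, the best worst-case exponent for layer-wise surrogates with sufficient decrease is already achieved by one gradient step per pass. On linear networks, keeping the layers coupled improves it.

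Two questions remain open. We do not know whether separable surrogates that violate (D), for example through over-relaxation, can always attain the exponent $m/2$. Also, Theorems 1 and 2(a) use tied and frozen weights, while Theorem 2(b) uses a loss that couples samples and measures the gradient after balancing. We do not prove a lower bound for dense nonlinear networks with the plain squared loss.

# Supplementary Material

## Organization of the Appendix

Appendix A proves Proposition 1, Appendix B proves the theorems, and Appendix C contains three helper lemmas. Throughout, $\Delta_t=h(\theta_t)-h(\theta_{t+1})$. Positive constants $c,C$ may change from line to line.

## Appendix A. Methods Covered by the Lower Bounds

**Proof of Proposition 1.** We drop the indices $t$ and $i$, and $c$ is the constant in the statement. By (2), it suffices for (D) to show $\mathcal L(d)\le-\gamma\|d\|_H^2$ in each layer.

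(a) If $\langle\nabla\mathcal L(d),d\rangle\le0$, then

$$\mathcal L(d)=\langle\nabla\mathcal L(d),d\rangle-\tfrac12\|d\|_{\mathbb H}^2-2\rho\|d\|^3\le-\tfrac12\|d\|_H^2.$$

The inner product is zero at an exact minimizer and at every conjugate gradient iterate. After $N$ gradient steps with $\rho=0$ and step-size $\alpha\le1/\|\mathbb H\|$,

$$d=-\alpha\sum_{k<N}(I-\alpha\mathbb H)^kg,\qquad\nabla\mathcal L(d)=(I-\alpha\mathbb H)^Ng.$$

These matrices commute and are positive semidefinite, so the inner product is nonpositive.

Now let $e_k$ be an Armijo step from $\omega_k$ that decreases $\mathcal L$ by $\delta_k\ge c|\langle\nabla\mathcal L(\omega_k),e_k\rangle|$. Convexity of the cubic term gives $-\delta_k\ge\langle\nabla\mathcal L(\omega_k),e_k\rangle+\frac12\|e_k\|_H^2$. Hence $\|e_k\|_H^2\le2\delta_k/c$, and

$$\|d\|_H^2\le N\sum_k\|e_k\|_H^2\le-\frac{2N}{c}\mathcal L(d).$$

(b) The restriction of $h$ to one layer is quadratic. Applying (2) to a move of that layer alone gives $\langle g,d\rangle+\frac12\|d\|_H^2\le\mathcal L(d)$.

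If $\mathcal L(d)\le c\langle g,d\rangle$, this implies $\langle g,d\rangle\le-\frac12\|d\|_H^2$, and hence $\mathcal L(d)\le-\frac c2\|d\|_H^2$.

If only $\mathcal L(d)\le0$, then neither the full step nor the single-layer move increases $h$. The residual has norm at most $\sqrt{2h(\theta_0)}$ before and after the single-layer move. The triangle inequality gives (M).

(c) Exact minimization of a convex quadratic decreases it by $\frac12\|d\|_H^2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Construction.** Let $\delta=(4m+8)\sqrt\epsilon$. Take $\epsilon$ small enough that $\delta\le1/100$ and $M\le1/(8\delta)$. Layer 1 has parameters $(x,p)$, layer 2 has $(a_2,b)$, and each layer $i\ge3$ has one parameter $a_i$. Let $h$ be half the sum of the squares of

$$r_0=1-\delta x,\qquad r_1=p-\delta xa_2,\qquad r_i=a_i-x\quad(2\le i\le m),$$

$$r_*=(pa_2-xb)\,a_3\cdots a_m.$$

Initialize at $x=a_i=2$ and $p=b=4\delta$. Only $r_0$ is then nonzero, so $h(\theta_0)=\frac12(1-2\delta)^2$. The loss vanishes when every parameter equals $1/\delta$. By Lemma 1, this is a $B$-bounded linear network with $B$ depending only on $m$.

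On the set $\{h\le h(\theta_0)\}$, every residual has absolute value at most one. Moreover, $|r_0|\le1-2\delta$ forces $x\ge2$. Therefore $a_i\ge x/2\ge1$.

**Step 1: a small gradient requires $x>1/(2\delta)$.** Take a point of this set with $x\le1/(2\delta)$. Vary $x$ while holding every residual except $r_0$ fixed. This defines the curve

$$a_i=x+r_i,\qquad p=\delta xa_2+r_1,\qquad b=\delta a_2^2+r_1+\frac{r_1r_2}{x}-\frac{r_*}{xa_3\cdots a_m}.$$

Its derivatives satisfy $a_i'=1$, $|p'|\le2$, and

$$|b'|\le2\delta(x+1)+\tfrac14+\tfrac12\big(\tfrac12+m-2\big)\le m.$$

The tangent vector thus has norm at most $m+2$. The derivative of $h$ along the curve is $-\delta r_0\le-\delta/2$. Hence $\|\nabla h\|\ge\delta/(2m+4)=2\sqrt\epsilon$.

**Step 2: the ratio $q=p/x$ must change by a constant.** Assume (M) and $\|\nabla h(\theta_T)\|^2\le\epsilon$. Let $t_1\le T$ be the first time at which $x>1/(2\delta)$. Let $t_0<t_1$ be the last earlier time at which $x<1/(8\delta)$.

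Moving layer 1 alone changes $r_2$ by $x_t-x_{t+1}$, so

$$|x_{t+1}-x_t|\le s_t^{(1)}\le M.\tag{6}$$

In particular, $x_{t_0+1}\le1/(4\delta)$. For $t_0<t\le t_1$, we have $|q-\delta x|=|\delta r_2+r_1/x|\le9\delta$. Consequently,

$$q_{t_1}-q_{t_0+1}\ge\tfrac14-18\delta\ge\tfrac1{20}.$$

**Step 3: the ratio changes slowly.** Fix $t_0<t<t_1$, and put $A=a_2\cdots a_m$ at time $t$. Then $r_*=Ax_t(q_t-b/a_2)$. Let $\tilde r_*$ be this residual after updating layer 1 alone, so that $\tilde r_*=Ax_{t+1}(q_{t+1}-b/a_2)$. Then

$$Ax_{t+1}(q_{t+1}-q_t)=(\tilde r_*-r_*)-r_*\,\frac{x_{t+1}-x_t}{x_t}.$$

By (6), the right side has absolute value at most $2s_t^{(1)}$. Since $Ax_{t+1}\ge(16\delta)^{-m}$, we obtain $|q_{t+1}-q_t|\le2(16\delta)^ms_t^{(1)}$. Together with Step 2, this gives

$$\sum_{t<T}s_t^{(1)}\ge\frac{(16\delta)^{-m}}{40}=c\,\epsilon^{-m/2}.$$

Under (M), the left side is at most $MT$. Under (D), condition (M) holds with $M=(2\gamma)^{-1/2}$, and Cauchy–Schwarz bounds the left side by $\sqrt{T/(2\gamma)}$. Both claims follow. ∎

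### B.2 Proof of Theorem 2

**Construction.** Choose an integer $k\ge2$ with $k-1\ge3/\eta$. The first layer is $v=(v_0,\dots,v_k)$, the middle layers are scalars $w_2,\dots,w_{m-1}$, and the last layer is $u=(u_0,u_1)$. On the standard basis inputs, the dense network outputs

$$Z_{aj}=u_a\,w_2\cdots w_{m-1}\,v_j.$$

For part (b), let $h$ be half the sum of the squares of

$$Z_{00},\qquad Z_{01}-1,\qquad r_j=Z_{1j}-Z_{0,j+1}\quad(0\le j<k).$$

For part (a), add the residuals $u_1-v_k$ and $w_i-v_k$ for $2\le i<m$. Lemma 1 realizes this second objective with the squared loss.

For $y>0$ and $\tau=y^{k/m}$, take $u=(\tau/y,\tau)$, $w_i=\tau$ and $v_j=\tau y^{j-k}$. Both objectives then equal $1/(2y^2)$, so both have infimum zero.

**Step 1: the sublevel set.** Suppose $h\le1/200$, so every residual has absolute value at most $0.1$. Put $x_j=Z_{0j}$. Since $x_1\ne0$, the ratio $y=u_1/u_0$ is defined, and $r_j=yx_j-x_{j+1}$. Therefore

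$$x_0=\frac{x_1+r_0}{y},\qquad x_j=y^{j-1}\Big(x_1-\sum_{l=1}^{j-1}r_ly^{-l}\Big)\quad(j\ge1).\tag{7}$$

The first identity gives $|y|\ge8$ and $|x_0|\ge0.8/|y|$. The second gives $x_j/y^{j-1}\in[\frac12,2]$ for $j\ge1$.

**Step 2: $y$ grows slowly.** Assume (M). The output $x_1$ is a product of one weight from each layer. Updating layer $i$ alone multiplies it by some factor $\lambda_i$, with $|\lambda_i-1|\le2s_t^{(i)}\le2M$. Both consecutive iterates lie in the sublevel set, so $|\prod_i\lambda_i|\ge\frac12$. Hence

$$|\lambda_m|\ge\tfrac12(1+2M)^{1-m}.$$

Updating the last layer alone changes $r_{k-1}$ to $\tilde r=\lambda_m(y_{t+1}x_{k-1}-x_k)$, where the $x_j$ are taken at time $t$. Thus

$$|\lambda_m(y_{t+1}-y_t)x_{k-1}|=|\tilde r-\lambda_mr_{k-1}|\le2s_t^{(m)}.$$

It follows that $|y_{t+1}-y_t|\le Cs_t^{(m)}|y_t|^{2-k}$, and in particular $|y_{t+1}|\le C|y_t|$. The mean value theorem now gives $|y_{t+1}|^{k-1}\le|y_t|^{k-1}+Cs_t^{(m)}$. Summing, and using Cauchy–Schwarz in the first case,

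$$|y_t|^{k-1}\le C(t+1)^{1/2}\ \text{ under (D)},\qquad|y_t|^{k-1}\le C(t+1)\ \text{ under (M)}.\tag{8}$$

**Step 3: a gradient bound.** At a point of the sublevel set, vary $y$ while holding $x_1$ and all $r_j$ fixed. Primes denote derivatives in $y$. By (7), $|yx_j'|\le C|x_j|$ for every $j$. We realize this variation by a curve in parameter space.

For (b), hold $u_0$ and all $w_i$ fixed. Set $u_1=yu_0$, and let each $v_j$ vary in proportion to $x_j$.

For (a), the $m$ numbers $v_k,w_2,\dots,w_{m-1},u_1$ lie within $0.1$ of $v_k$. Their product is $yx_k$, whose absolute value exceeds one. Hence they all have the same sign. Shift them by a common amount $\psi(y)$ so that their product remains $yx_k(y)$. Logarithmic differentiation gives

$$\psi'\Big(\frac1{v_k}+\frac1{u_1}+\sum_i\frac1{w_i}\Big)=\frac{(yx_k)'}{yx_k}.$$

The reciprocals have a common sign, so the shift exists locally and each of the $m$ numbers has logarithmic derivative $O(1/|y|)$. Finally, set $u_0=u_1/y$ and $v_j=v_kx_j/x_k$. The added residuals stay fixed along this curve.

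In both cases $\|y\theta'\|\le C\|\theta\|$, and the only residual that changes is $x_0$. Hence $yh'=-x_0^2$, and

$$\|\nabla h(\theta)\|\,\|\theta\|\ge c\,y^{-2}.\tag{9}$$

**Step 4: conclusion.** In case (a), the product identity gives $(|v_k|-0.1)^m\le2|y|^k$. Also $|u_0|\le|u_1|$ and $|v_j|\le|v_k|$. Therefore $\|\theta\|\le C|y|^{k/m}$.

In case (b), $\bar\theta$ has the same $Z$ and $y$ as $\theta$, and $\|\bar\theta\|=\sqrt m\,\|Z\|_F^{1/m}\le C|y|^{k/m}$.

By (9), the relevant squared gradient norm is at least $c|y|^{-2(k+2m)/m}$. Substituting (8) gives, under (D), the exponent

$$\frac{k+2m}{m(k-1)}\le\frac1m+\frac3{k-1}\le\frac1m+\eta.$$

Under (M), the exponent is twice as large. ∎

### B.3 Proof of Theorem 3

We drop the index $t$ when it is clear, and write $J=DF(\theta)$ and $g=\nabla h(\theta)$. Since $\ell$ is nonnegative and $B$-smooth, $\|\nabla\ell(z)\|\le\sqrt2B$ whenever $\ell(z)\le B$. Both methods are shown below to be monotone, so $h(\theta_t)\le B$ holds inductively.

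**(a)** Smoothness of $\ell$ and Lemma 2 give, for every $d$,

$$h(\theta+d)-h(\theta)-\langle g,d\rangle\le C(R+\|d\|)^{2m-2}\|d\|^2\le C\sum_i\big(R^{2m-2}\|d^{(i)}\|^2+\|d^{(i)}\|^{2m}\big).$$

This proves (2) for large enough $\Lambda$.

Lemma 2 also gives $\|g\|\le CR^{m-1}$. After enlarging $\Lambda$, the stated gradient step has length at most $1\le R$. The local loss at that step is then at most $-\|g^{(i)}\|^2/(8\Lambda R^{2m-2})$, and the same holds at the accepted step. Moreover, $\mathcal L^{(i)}(d^{(i)})\le0$ implies $\|d^{(i)}\|\le\|g^{(i)}\|/(\Lambda R^{2m-2})$. Hence

$$\Delta_t\ge\frac{\|g\|^2}{8\Lambda R^{2m-2}}\ge\frac\Lambda8R^{2m-2}\|d_t\|^2.\tag{10}$$

Lemma 3 with $q=m$ yields $R_t^m\le C\sqrt T$ for $t\le T$. Some $t<T$ has $\Delta_t\le B/T$. At that iteration, (10) gives

$$\|g\|^2\le CT^{(m-1)/m}/T=CT^{-1/m}.$$

Expanding (2) to second order at zero gives $H^{(i)}\preceq2\Lambda R^{2m-2}I$. So (10) implies (D) with $\gamma=1/16$.

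**(b)** Take $\Lambda\ge B$. The function $Q=Q_t$ is $\mu$-strongly convex with $\mu=2\Lambda R^{m-2}$. The stopping rule $\|\nabla Q(d)\|\le\mu\|d\|/2$ therefore implies $Q(d)\le Q(0)=h(\theta)$. By convexity, this remains true after shortening $d$. In particular,

$$\ell(F+Jd)\le B,\qquad R^{m-2}\|d\|^2\le1.$$

Let $E=F(\theta+d)-F(\theta)-Jd$. Since $\|d\|\le1$, Lemma 2 gives $\|E\|\le CR^{m-2}\|d\|^2\le C$. Smoothness of $\ell$ then yields

$$h(\theta+d)\le\ell(F+Jd)+C_1R^{m-2}\|d\|^2,$$

where $C_1$ does not depend on $\Lambda$ or $K$. Choosing $\Lambda\ge2C_1$ gives $\Delta_t\ge\frac\Lambda2R^{m-2}\|d_t\|^2$. By Lemma 3 with $q=m/2$, we have $R_t^m\le C_2T$ for $t\le T$, with $C_2$ independent of $K$.

Set $K=2\sqrt{C_2}$, and choose $t<T$ with $\Delta_t\le B/T$. Then

$$\|d_t\|^2\le2R^{2-m}/T\le2C_2R^{2-2m}<K^2R^{2-2m}.$$

This step was therefore not shortened, and it satisfies the stopping rule. Hence $\|J^\top\nabla\ell(F+Jd_t)\|\le3\Lambda R^{m-2}\|d_t\|$.

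By Lemma 2, replacing $J$ with $DF(\theta_{t+1})$ costs at most $CR^{m-2}\|d_t\|$. Replacing $F+Jd_t$ with $F(\theta_{t+1})$ costs at most $CR^{m-1}\|E\|$. Thus

$$\|\nabla h(\theta_{t+1})\|\le CR^{m-2}\|d_t\|+CR^{2m-3}\|d_t\|^2\le C\frac{R^{m/2-1}}{\sqrt T}+C\frac{R^{m-1}}T\le CT^{-1/m}.$$

Condition (M) follows from $s_t^{(i)}\le\sqrt B\,\|J\|\,\|d_t\|\le CK$.

It remains to count passes. One gradient of $Q$ takes one Jacobian–vector product and one vector–Jacobian product, that is, one forward and one backward pass. The function $Q$ is $L$-smooth with $\kappa=L/\mu\le CR^m\le CT$.

Let $d^*$ minimize $Q$. By [8, Theorem 2.2.3], $n$ accelerated steps from zero give a point $d$ with

$$Q(d)-Q(d^*)\le L\|d^*\|^2(1-\kappa^{-1/2})^n.$$

After $O(\sqrt\kappa\log(2\kappa))$ steps, strong convexity gives $\|d-d^*\|\le\|d^*\|/(4\kappa)$. Then $\|\nabla Q(d)\|\le\mu\|d^*\|/4\le\mu\|d\|/2$, so the inner loop has stopped. The total number of passes is $O(T^{3/2}\log(T+1))$, with $T=O(\epsilon^{-m/2})$. ∎

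### B.4 Proof of Theorem 4

**Divergence.** Put $w=uv$ and $r=w-x+y$. When $w\ne0$, both layer Hessians are invertible. The exact minimizer over $(u,x)$ is $(0,y)$, and the exact minimizer over $(v,y)$ is $(x/(2u),\,x/2)$. Hence (5) gives $u^+=(1-\alpha)u$ and

$$x^+=(1-\alpha)x+\alpha y,\qquad y^+=(1-\alpha)y+\frac{\alpha x}2,\qquad w^+=(1-\alpha)^2w+\frac{\alpha(1-\alpha)x}2.$$

This recursion is linear in $(x,y,w)$. With $p=1/\sqrt2$, its eigenvalues are $\lambda=1-\alpha+\alpha p$, $1-\alpha-\alpha p$ and $(1-\alpha)^2$. The first strictly dominates the others in absolute value. Its left eigenvector is $(1,\sqrt2,0)$ and its right eigenvector is $(1,p,\omega)$, where

$$\omega=\frac{1-\alpha}{2(1+p-\alpha)}>0,\qquad\omega-1+p=-\frac{\alpha p(1-p)}{1+p-\alpha}\ne0.$$

Each $w_t$ is a nonzero linear form in $(x_0,y_0,w_0)$. So for almost every initialization, $w_t\ne0$ for all $t$ and $x_0+\sqrt2y_0\ne0$. Then $h(\theta_t)=O(\lambda^{2t})$, while $w_t/\lambda^t$ and $r_t/\lambda^t$ have nonzero limits. Therefore, as $t\to\infty$,

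$$\Big|\frac{\partial h}{\partial u}(\theta_t)\Big|=\frac{|w_tr_t|}{|u_t|}=\Theta\Big(\Big(\frac{\lambda^2}{1-\alpha}\Big)^t\Big).$$

This grows exponentially, because $\lambda^2>1-2\alpha(1-p)>1-\alpha$.

**An invariant set.** Let $\alpha\le1/17$, and consider

$$x>0,\qquad x/2\le y\le3x/4,\qquad x/4\le w\le x/2.$$

On this set $(1-\alpha/2)x\le x^+\le(1-\alpha/4)x$. The set is invariant, since

$$y^+\ge x/2\ge x^+/2,\qquad3x^+-4y^+=(3-5\alpha)x-(4-7\alpha)y\ge\alpha x/4,$$

$$x^+/4\le(1-\alpha^2)x/4\le w^+\le(1-\alpha)x/2\le x^+/2.$$

Every point of the set meets the conditions for divergence above, and satisfies $|r|\le w$. The gradient never vanishes on it, because $\partial_uh=vr=0$ and $\partial_xh=x-y-r=0$ would force $x=y$. Hence $\inf_t\|\nabla h(\theta_t)\|>0$.

**Global upper bounds.** At a point of this set, consider any displacement $(\Delta u,\Delta x,\Delta v,\Delta y)$. Write $\xi_1=\Delta u/u$, $\xi_2=\Delta v/v$ and $n_i=\|d^{(i)}\|^2_{H^{(i)}}$. Then

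$$n_1=(w\xi_1-\Delta x)^2+(\Delta x)^2,\qquad n_2=(w\xi_2+\Delta y)^2+2(\Delta y)^2,$$

so $w^2\xi_i^2\le2n_i$. The only nonlinear change in the residuals is the term $w\xi_1\xi_2$ in $r$. Therefore

$$h(\theta+d)-h(\theta)-\langle\nabla h(\theta),d\rangle\le rw\xi_1\xi_2+\tfrac32\big(n_1+n_2+w^2\xi_1^2\xi_2^2\big).$$

The first term is at most $n_1+n_2$. For the last term, use $\xi_1^2\xi_2^2\le(\xi_1^4+\xi_2^4)/2$ and $\xi^4\le4\xi^2+16(|\xi|-1)_+^4$. The right side is then at most

$$\sum_{i=1}^2\Big[\tfrac{17}2n_i+12w^2(|\xi_i|-1)_+^4\Big].$$

Thus (2) holds for all $d$ with the convex $C^2$ local losses

$$\mathcal L^{(i)}(d^{(i)})=\langle g^{(i)},d^{(i)}\rangle+\frac{n_i}{2\alpha}+12w^2(|\xi_i|-1)_+^4.$$

Step (5) minimizes the first two terms. It has $\xi_1=-\alpha$ and $\xi_2=\alpha(x/(2w)-1)\in[0,\alpha]$, where the nonnegative last term vanishes. So it minimizes each local loss exactly. ∎

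## Appendix C. Helper Lemmas

**Lemma 1.** *Let every coordinate of $F$ be a polynomial that is affine in each layer's parameters. Then $F$ is the output of a linear network. The bounds on $X$ and the maps $A_i$ depend only on the number of monomials and the size of their coefficients. The same $F$ can be realized with softplus, GELU or SiLU hidden units and a linear output layer.*

**Proof.** Use the input $1$ and one hidden channel per monomial. Each layer multiplies that channel by the monomial's factor from this layer, or by $1$ if there is none. The last layer also sums the channels with the required coefficients. The three activations satisfy $\sigma(s)-\sigma(-s)=s$, so each linear hidden unit can be replaced by two nonlinear ones with tied weights. ∎

**Lemma 2.** *On a $B$-bounded network, with $R=1+\|\theta\|$ and $C=C(m,B)$,*

$$\|DF(\theta)\|\le CR^{m-1},\qquad\|D^2F(\theta)\|\le CR^{2m-2}.$$

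*On a linear network, $\|D^2F(\theta)\|\le CR^{m-2}$.*

**Proof.** Let $y^{(i)}=A_i(\theta^{(i)})[z^{(i-1)};1]$. The product rule gives

$$\|y^{(i)}\|\le CR(1+\|z^{(i-1)}\|),\qquad\|Dy^{(i)}\|\le C\big(1+\|z^{(i-1)}\|+R\|Dz^{(i-1)}\|\big),$$

$$\|D^2y^{(i)}\|\le C\big(\|Dz^{(i-1)}\|+R\|D^2z^{(i-1)}\|\big).$$

The chain rule gives $\|z^{(i)}\|\le B(1+\|y^{(i)}\|)$, $\|Dz^{(i)}\|\le B\|Dy^{(i)}\|$ and $\|D^2z^{(i)}\|\le B(\|Dy^{(i)}\|^2+\|D^2y^{(i)}\|)$.

Since $z^{(0)}$ is constant, induction bounds $z^{(i)}$ and its two derivatives by $CR^i$, $CR^{i-1}$ and $CR^{2i-2}$. On a linear network $z^{(i)}=y^{(i)}$ and $D^2z^{(1)}=0$, so the same induction gives $\|D^2z^{(i)}\|\le CR^{i-2}$ for $i\ge2$. ∎

**Lemma 3.** *Let $q\ge1$. On a $B$-bounded instance, suppose $\Delta_t\ge cR_t^{2q-2}\|d_t\|^2$ for all $t$. Then $R_t^q\le C\sqrt T$ for all $t\le T$ and $T\ge1$, where $C$ depends only on $q,c,B$.*

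**Proof.** Since $\Delta_t\le B$, the steps are bounded, and $R_{t+1}\le CR_t$. The mean value theorem gives

$$R_{t+1}^q-R_t^q\le CR_t^{q-1}\|d_t\|\le C\sqrt{\Delta_t}.$$

Sum over $t$, and apply Cauchy–Schwarz with $\sum_t\Delta_t\le B$. ∎
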